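# Univariate Regression with $L_2$-regularized DNNs: Oscillations and a Quadratic Plateau

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many neurons a ReLU network needs to minimize an $L_2$-regularized loss on $N$ datapoints. Jacot, Golikov, Hongler and Gabriel proved that $N(N+1)$ neurons per layer suffice. They also showed that $N^2/4$ can be necessary for $N$-dimensional data, while $4N$ suffice for shallow networks with scalar inputs and outputs.

We show that this advantage of one-dimensional data disappears in deep networks. We construct datasets with scalar inputs and scalar labels on which every global minimum, at a depth of order $\log N$, has a layer of at least $N^2/2000$ neurons. The quadratic bound is therefore tight, up to a constant, for univariate regression.

## 1 Introduction

As the hidden layers of a deep neural network (DNN) are widened, the minimum of its $L_2$-regularized loss decreases. For the ReLU, it eventually reaches a plateau. The width at which this happens was proposed in [1] as a measure of the sparsity of the learned network, and was bounded there by $N(N+1)$.

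This bound has since been lowered to $N^2$ [2, 3], and to $N$ times the output dimension for shallow networks [2]. The lower bound $N^2/4$ of [1] comes from matrices of large completely positive rank, and the matrices of [4] raise its constant to $1/2-o(1)$. In these examples the inputs and outputs have dimension $N$, so that a complicated $N\times N$ covariance can be written directly into the labels.

A univariate dataset consists of only $2N$ numbers, and shallow networks fit it optimally with $O(N)$ neurons [1, 5, 6]. One could hope for the same at every depth. To our knowledge, no superlinear lower bound was known for scalar inputs.

### 1.1 Contributions

We consider ReLU networks of depth $L$ with one input and one output.

1. The first and last hidden layers never need more than $6N$ and $N$ neurons. The linear bound of [1] thus extends to $L=3$.
2. Our main result is that for every odd $L\ge7$ there is a dataset of size $N=\Theta(6^{L/2})$ on which layer $L-2$ needs $N^2/2000$ neurons. No subquadratic bound holds for all depths, and a bound of the form $C(L)N$ requires $C(L)$ to be exponential in $L$.

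The labels oscillate so often that the signs of the weights in the last layers are essentially forced. In each oscillation, every neuron of layer $L-2$ can still choose between two positions for its kink. A small perturbation of the data makes it optimal to correlate these choices in a precise way, and realizing these correlations takes quadratically many neurons.

We use several known ideas: measuring a univariate network by the variation of its slope [5], comparing Frobenius norms with path norms [7], and building and counting oscillations by composition [8]. The final count of neurons is in the spirit of the lower bound of Karloff and Mansour on sample spaces [9].

## 2 Setup

Let $\sigma(t)=\max\{t,0\}$. A network of depth $L$ with hidden widths $\mathbf n=(n_1,\dots,n_{L-1})$ maps $x\in\mathbb R$ to $f_{\mathbf W}(x)=z_L\in\mathbb R$, where
$$z_1=A_1x+b_1,\qquad z_\ell=A_\ell\,\sigma(z_{\ell-1})+b_\ell .$$
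Its squared norm is $\|\mathbf W\|^2=\sum_\ell(\|A_\ell\|_F^2+\|b_\ell\|^2)$. This is the model of [1] with $\beta=1$. We also use the product $P(\mathbf W)=\prod_\ell\|A_\ell\|_F$, which satisfies
$$\|\mathbf W\|^2\ge L\,P(\mathbf W)^{2/L}.\tag{2.1}$$

### 2.1 Representation Cost and Plateau

For $X,Y\in\mathbb R^{1\times N}$, the representation cost $R_{\mathbf n}(X,Y)$ is the least $\|\mathbf W\|^2$ among networks of widths $\mathbf n$ with $f_{\mathbf W}(X)=Y$. Its infimum over $\mathbf n$ is $R(X,Y)$. The regularized loss is
$$\mathcal L_\lambda(\mathbf W)=\tfrac1N\|f_{\mathbf W}(X)-Y\|^2+\lambda\|\mathbf W\|^2 .$$
We use one result of [1], which follows from its covariance reformulation and Carathéodory's theorem.

**Proposition 1 ([1]).** *Neither $R_{\mathbf n}(X,Y)$ nor the minimum of $\mathcal L_\lambda$ at widths $\mathbf n$ changes if a hidden width $n_\ell$ is replaced by $\min\{n_\ell,N(N+1)\}$.*

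## 3 The Plateau for Univariate Data

The layers next to the input and the output are always sparse.

**Proposition 2.** *For $L\ge3$, both $R(X,Y)$, when finite, and the minimum of $\mathcal L_\lambda$ over all widths are attained with $n_1\le6N$ and $n_{L-1}\le N$.*

The layers in between need not be.

**Theorem 3.** *Let $k\ge3$ and $L=2k+1$. There is a dataset $X,Y\in\mathbb R^{1\times N}$ with distinct inputs and $2\cdot6^k\le N\le5\cdot6^k$ such that every network attaining $R(X,Y)$ has*
$$n_{L-2}\ge N^2/2000 .$$
*For all small enough $\lambda>0$, the same holds for every network that minimizes $\mathcal L_\lambda$ over all widths.*

From now on we fix $k$ and set $n=5\cdot6^{k-2}-1$.

### 3.1 A covariance problem with large solutions

Let $p\in(0,1)^n$ and $s\in(0,\infty)^n$. A *configuration* consists of:

- a finite probability space $(I,\pi)$ with events $E_1,\dots,E_n$ of probabilities $p_1,\dots,p_n$;
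- a finite probability space $(J,\mu)$ with mean-zero functions $\xi_1,\dots,\xi_n:J\to\{\pm1\}$;
- a kernel $V:I\times J\to\mathbb R$ such that, for all $i$ and $c$,
$$\mathbb E_j\,V(i,j)\xi_c(j)=\eta_c(i),\qquad\text{where }\eta_c=s_c(\mathbf 1_{E_c}-p_c).$$

Its cost is $\mathbb E_{i,j}V(i,j)^2$.

**Proposition 4.** *There are $p$ and $s$ for which the least cost $\theta$ is attained by a configuration with $\mathbb E_iV=\mathbb E_jV=0$, and every configuration of cost $\theta$ has $|J|>\binom n2$.*

We fix such $p$, $s$ and such a configuration. We will encode this problem in a dataset, with $J$ and $I$ indexing neurons of the last two hidden layers.

### 3.2 The dataset

We describe networks by giving each neuron a mass $\mu_i$, with total mass one in each layer. Suppose that the pre-activations are $z_i=\sum_j\mu_jw_{ij}\sigma(z_j)+\text{const}$. Multiplying each $z_i$ by $\sqrt{\mu_i}$ gives a network with weights $\sqrt{\mu_i\mu_j}\,w_{ij}$. A weight matrix with all $w_{ij}=\pm1$ then has Frobenius norm one.

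**The first $L-3$ layers.** Each of the following functions uses two hidden layers of this kind:
$$S_6(u)=\tfrac35\sigma(\tfrac72-r_+-r_-)+\tfrac15\sigma(r_+-r_-)+\tfrac15\sigma(r_--r_+)-1,\qquad r_\pm=\tfrac12\sigma(2\pm u),$$
$$S_5(u)=\tfrac23\sigma(5-r_+-r_-)+\tfrac13\sigma(r_+-r_-)-\tfrac{11}6,\qquad r_+=\tfrac23\sigma(u),\quad r_-=\tfrac13\sigma(6-u).$$
The breakpoints of $S_6$ are $-5,-2,0,2,5$, and its slopes are $(-1,2,-2,2,-2,1)/10$. The breakpoints of $S_5$ are $-9,0,2,6,\frac{15}2$, and its slopes are $(0,2,-2,1,-2,2)/9$. For both functions, every nonconstant piece crosses zero, and the absolute value is at least $1/10$ at the breakpoints and outside $(-10,10)$.

Let $\varepsilon>0$ be small, $M=\varepsilon^{-2L}$ and $M_m=100^{k-m}M$. Set $u_0(x)=x$ and, for $1\le m\le k-1$,
$$u_m=M_mS_6(u_{m-1}/M_m)\quad(m\ne2),\qquad u_2=M_2S_5(-u_1/M_2).$$
By induction, every nonconstant piece of $u_{m-1}$ covers $[-10M_m,10M_m]$. Hence $u=u_{k-1}$ has exactly $5\cdot6^{k-2}=n+1$ nonconstant pieces. We number them $c=0,\dots,n$. Their absolute slopes $\lambda_c$ do not depend on $\varepsilon$ and sum to one. Since $u_1\to+\infty$ at both ends of the line, $u$ is constant near $\pm\infty$.

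The part of piece $c$ where $|u|\le6$ is called *window $c$*. Windows are at distance at least $M$ from each other.

**The last two hidden layers.** Let $\chi_c$ equal one on window $c$ and zero on the other windows, and be affine between consecutive windows and constant beyond the extreme ones. Put $\xi_0=0$ and $\eta_0=0$. Let $\xi=\sum_c\chi_c(x)\xi_c$ and $\eta=\sum_c\chi_c(x)\eta_c$. With $e$ a uniform sign, define
$$\varphi_{e,j}=\sigma\big(2+e(u-\xi(j))\big),$$
$$f_\varepsilon=\tfrac35\,\mathbb E_i\,\sigma\Big(\tfrac{7+\varepsilon\eta(i)}2-\mathbb E_{e,j}\big[(1+\varepsilon V(i,j))\varphi_{e,j}\big]\Big)+\tfrac15\Big|\mathbb E_{e,j}\,[e\,\varphi_{e,j}]\Big| .$$
For $\pm u\ge3$, the first inner expectation equals $(2+|u|\mp\varepsilon\eta(i))/2$. Neuron $i$ is therefore active exactly for $-5<u<5+2\varepsilon\eta(i)$. Outside the windows, $f_\varepsilon=(2+|u|)/10$.

In window $c\ge1$, as a function of $u$, the function $f_\varepsilon$ has breakpoints
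$$-5,\ -3,\ -1,\ 0,\ 1,\ 3,\quad r_c^-=5-2\varepsilon s_cp_c,\quad r_c^+=5+2\varepsilon s_c(1-p_c)\tag{3.1}$$
and successive slopes
$$(-1,\ 2,\ 0,\ -2,\ 2,\ 0,\ -2,\ 1-3p_c,\ 1)/10 .\tag{3.2}$$
In window $0$, the two flat pieces shrink to the points $\mp2$, and $r_0^\pm=5$.

**The datapoints.** Let $t_1<\dots<t_q$ be the breakpoints of $f_\varepsilon$ in the variable $x$. Their number does not depend on $\varepsilon$, and $5(n+1)\le q\le10(n+1)$. Their spacing is at least a constant times $\varepsilon$. We let $X_\varepsilon$ consist of the $N=3q$ points $t_m$ and $t_m\pm\varepsilon^2$, and we set $Y_\varepsilon=f_\varepsilon(X_\varepsilon)$.

**Proposition 5.** *The function $f_\varepsilon$ is computed by a network of depth $L$ with $P^2\le1+\frac35\theta\varepsilon^2+O(\varepsilon^4)$.*

*Proof.* Leave the functions $\chi_c$ aside at first. All weight matrices then have norm one, except $A_{L-1}$, whose squared norm is
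$$\tfrac25+\tfrac35\mathbb E(1+\varepsilon V)^2=1+\tfrac35\theta\varepsilon^2.$$
Each $\chi_c$ is a constant plus at most four terms $\sigma(x-t)$ with coefficients $O(1/M)$. Add the neurons $\varepsilon^2\sigma(x-t)$ to layer 1, and the neurons $M\varepsilon^{2\ell}\chi_c$ to each layer $2\le\ell\le L-2$. Layers $L-2$ and $L-1$ read $\chi_c$ from them. All the new weights are $O(\varepsilon^2)$. ∎

### 3.3 Tightness of the Upper Bound

Let $\mathbf n^\circ$ have $\binom n2$ neurons in layer $L-2$ and $N(N+1)$ in the other hidden layers. The main step of the proof is that these widths are insufficient.

**Proposition 6.** *For small enough $\varepsilon$, every network of widths $\mathbf n^\circ$ that fits $(X_\varepsilon,Y_\varepsilon)$ has $P^2>1+\frac35\theta\varepsilon^2+\varepsilon^3$.*

*Proof of Theorem 3.* Fix a small $\varepsilon$. Propositions 5 and 6 give numbers $P_1<P_2$ such that some fitting network has $P=P_1$, while all fitting networks of widths $\mathbf n^\circ$ have $P\ge P_2$.

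Rescale the layers of the first network so that the norms $\|A_\ell\|_F$ are equal. Then multiply $A_\ell$ by $\kappa^{-1/L}$ and $b_\ell$ by $\kappa^{1-\ell/L}$. The result fits $(X,Y)=(\kappa X_\varepsilon,Y_\varepsilon)$, and its biases stay bounded as $\kappa\to0$. For small $\kappa$, inequality (2.1) gives
$$R(X,Y)\le L(P_1/\kappa)^{2/L}+O(1)<L(P_2/\kappa)^{2/L}\le R_{\mathbf n^\circ}(X,Y).\tag{3.3}$$
By Proposition 1, every optimal network has $n_{L-2}>\binom n2$. This exceeds $N^2/2000$, because $N\le30(n+1)$ and $n\ge29$.

Suppose that widths $\mathbf n^\circ$ attain the overall minimum of $\mathcal L_\lambda$ along a sequence $\lambda\to0$. The minimizers have squared norm at most $R(X,Y)$ and mean squared error at most $\lambda R(X,Y)$. A limit point contradicts (3.3), and Proposition 1 again gives the claim. ∎

**Remark 7.** Inequality (3.3) persists on an open set of datasets. Indeed, $R_{\mathbf n^\circ}$ is lower semicontinuous by compactness. The cost $R$ is upper semicontinuous at distinct inputs, since small residuals can be fitted by a parallel network of small norm.

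## 4 Conclusion

We have shown that one-dimensional data do not guarantee an early plateau. The plateau starts at a linear width for depths two and three, but it can start at a quadratic width for a logarithmic depth.

The result concerns exact minimizers. Our inputs have several very different scales, and the gain that we prove for the extra neurons is small. The depth also grows with $N$, and we leave open whether the univariate plateau is $O(N)$ at each fixed depth $L\ge4$.

---

## Appendix

Sections A, B and C prove Propositions 2, 4 and 6, respectively.

## A The outer layers

Take a minimizer. Multiply the incoming and outgoing weights of each neuron $j$ of one hidden layer, including its bias, by $\sqrt{t_j}$. The squared norm and the next pre-activations are affine in $t\ge0$. If we minimize the norm under $r$ linear equations satisfied by $t=\mathbf 1$, some solution has at most $r$ nonzero entries.

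In the last hidden layer, $N$ equations preserve the outputs.

For the first layer, let $a_j\in\mathbb R^N$ list the activations of neuron $j$. At a minimizer, each row of $(A_2,b_2)$ lies in the span of the $N$ vectors it is applied to. So the outgoing weights of neuron $j$ are $Ba_j$ for a fixed matrix $B$, and it suffices to preserve $\sum_jt_ja_ja_j^T$. There are at most $2N$ activation patterns on the line. For each pattern, $a_j$ lies in a fixed plane, so $a_ja_j^T$ lies in a space of dimension three. Hence $6N$ equations suffice. ∎

## B The covariance problem

Choose $p_1,\dots,p_n$ algebraically independent over $\mathbb Q$. The possible joint laws of the events form a polytope, on which the covariance matrix $\Sigma$ of their indicators is an affine function.

This matrix is positive definite. Otherwise $1,\mathbf 1_{E_1},\dots,\mathbf 1_{E_n}$ would almost surely satisfy a linear relation, which can be taken rational, and so would $1,p_1,\dots,p_n$. At a vertex of the polytope, all probabilities are rational combinations of $1,p_1,\dots,p_n$. Thus every entry $\Sigma_{cd}=\pi(E_c\cap E_d)-p_cp_d$ is nonzero at a vertex.

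Write $S=\operatorname{diag}(s)$ and $K_{cd}=\mathbb E\,\xi_c\xi_d$. In any configuration the $\eta_c$ are linearly independent, hence so are the $\xi_c$. Therefore $K$ is positive definite with unit diagonal. By least squares, the cost is at least
$$\operatorname{Tr}(S\Sigma SK^{-1}).\tag{B.1}$$
Equality holds for $V(i,j)=\sum_{c,d}\eta_c(i)(K^{-1})_{cd}\,\xi_d(j)$, which has mean zero in each variable.

**The optimal $K$ at a vertex.** Fix the matrix $\Sigma$ of a vertex. On positive definite matrices with unit diagonal, (B.1) has a positive definite Hessian and diverges at the boundary. It has a unique minimizer $K_\Sigma(s)$, which is analytic in $s$ by the implicit function theorem.

Stationarity says that $\Lambda=K^{-1}S\Sigma SK^{-1}$ is diagonal. Since $(K^{-1})_{cc}\ge1$, we have $\Lambda_{cc}\ge\lambda_{\min}(\Sigma)s_c^2$. The diagonal entries of $K\Lambda K=S\Sigma S$ then give
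$$\Lambda_{cc}\le s_c^2\Sigma_{cc},\qquad |K_{cd}|\le C\,s_d/s_c ,\tag{B.2}$$
with $C$ independent of $s$.

Take $s_1=1$, $s_2=t$ and $s_{c+1}=t^2s_c$ for $c\ge2$, and let $t\to0$. By (B.2), all off-diagonal entries other than $K_{12}=K_{21}$ are $O(t^2)$. The entries $(1,1)$ and $(1,2)$ of $K\Lambda K=S\Sigma S$ give
$$\Lambda_{11}\to\Sigma_{11},\qquad K_{12}/t\to\Sigma_{12}/\Sigma_{11}\ne0.$$
Any pair of indices can play the role of $(1,2)$. Hence the functions $1$ and $K_\Sigma(s)_{cd}$, $c<d$, are linearly independent.

**The choice of $s$.** A nonzero analytic function vanishes on a null set. So for almost every $s$, at every vertex, the numbers $1$ and $K_\Sigma(s)_{cd}$, $c<d$, are linearly independent over $\mathbb Q$. By (B.2), we can choose such an $s$ that also satisfies $\sum_{c<d}|K_\Sigma(s)_{cd}|<1$ at every vertex.

Each $K=K_\Sigma(s)$ is then the covariance of mean-zero signs, with law
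$$2^{-n}\Big(1+\sum_{c<d}K_{cd}\xi_c\xi_d\Big)\quad\text{on }\{\pm1\}^n .$$
Since (B.1) is linear in $\Sigma$, the least cost is attained at a vertex, and every optimal configuration has $K=K_\Sigma(s)$ for some vertex. The $\binom n2+1$ numbers $1$ and $K_{cd}$ are integer combinations of the masses $\mu_j$. They are independent over $\mathbb Q$, so $|J|\ge\binom n2+1$. ∎

## C Narrow networks

Suppose that, along a sequence $\varepsilon\to0$, networks of widths $\mathbf n^\circ$ fit the data with $P^2\le1+\frac35\theta\varepsilon^2+\varepsilon^3$. We will extract a configuration of cost at most $\theta$ with $|J|\le\binom n2$, contradicting Proposition 4. We pass to subsequences freely.

### C.1 Slopes and gates

Perturb the biases, layer by layer, so that the hidden pre-activations have finite and pairwise disjoint zero sets. We can do this while moving the outputs at the datapoints by at most $\varepsilon^{10}$. Then rescale the layers so that every $\|A_\ell\|_F=1$. This divides the output by $P$, and we call the new output $f$.

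We extend every step function by zero beyond $\pm\infty$, so that it may also jump there. Positive and negative jumps are called *rises* and *drops*. Let $\tau(\gamma)$ be the total size of the drops of $\gamma$. It is half the total variation, and so it is subadditive. The constant function $1$ has $\tau=1$.

Write $z_i$ for the pre-activation of neuron $i$ and $z_i^\sigma$ for its activation. For the input and output neurons these coincide. The *gate* $g_i=\mathbf 1_{z_i>0}$ is open where it equals one. At a zero of $z_i$, the slope of $z_i^\sigma$ rises. Elsewhere its jumps are those of $z_i'$ multiplied by $g_i$. Therefore
$$\tau\big((z_i^\sigma)'\big)\le\tau(z_i')\le\sum_j|A_{ij}|\,\tau\big((z_j^\sigma)'\big).\tag{C.1}$$

With entrywise absolute values, define the forward and backward path weights
$$\alpha^{(0)}=1,\quad\alpha^{(\ell)}=|A_\ell|\alpha^{(\ell-1)},\qquad\omega^{(L)}=1,\quad\omega^{(\ell-1)}=|A_\ell|^T\omega^{(\ell)} .$$
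These vectors have norm at most one, and $z_i$ is $\alpha_i$-Lipschitz. The number $\Pi=\langle\alpha^{(\ell)},\omega^{(\ell)}\rangle$ does not depend on $\ell$. By (C.1), $\tau(z_i')\le\alpha_i$, and the layer sums
$$Q_\ell=\sum_{i\text{ in layer }\ell}\omega_i\,\tau\big((z_i^\sigma)'\big)$$
decrease from $Q_0=\Pi\le1$ to $Q_L=\tau(f')$.

By (3.2), $\tau(f_\varepsilon')=\sum_c\lambda_c=1$. Let $\Phi$ be the sum of the unit tents on the intervals $[t_m-\varepsilon^2,t_m+\varepsilon^2]$, each multiplied by the sign of the jump of $f_\varepsilon'$ at $t_m$. Integrating a tent against $df'$ gives a second difference of $f$ at datapoints, divided by $\varepsilon^2$. Hence
$$2\tau(f')\ge\int\Phi\,df'=\frac{2+O(\varepsilon^8)}P .\tag{C.2}$$
It follows that $P\to1$ and $Q_0-Q_L=O(\varepsilon^2)$, and that
$$\|\alpha^{(\ell)}-\omega^{(\ell)}\|^2,\quad\big\||A_\ell|-\omega^{(\ell)}(\alpha^{(\ell-1)})^T\big\|_F^2\ \le\ 2-2\Pi\ \le\ \tfrac35\theta\varepsilon^2+O(\varepsilon^3).\tag{C.3}$$

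The zeros of the hidden pre-activations and the datapoints cut the line into a bounded number of *cells*. We may assume that the order of these points, the gates on each cell and the signs of the weights do not depend on $\varepsilon$. Limits of slopes are taken cell by cell, regardless of the lengths of the cells.

The *mass* of neuron $i$ is $\mu_i=\lim\alpha_i^2$. The masses of a layer sum to one. A neuron is *main* if $\mu_i>0$, and *visible* if $\alpha_i/\varepsilon\to\infty$. We may assume that the invisible neurons have $\alpha_i=O(\varepsilon)$.

For a visible neuron, let $\gamma_i=\lim z_i'/\alpha_i$. By (C.3), $\gamma_i=\pm1$ in layer 1, and in later layers
$$\gamma_i=\sum_{j\text{ main}}\mu_j\operatorname{sign}(A_{ij})\,g_j\gamma_j .$$

**Lemma 8.** *Visible neurons have the following properties.*

1. *From left to right, $g_i$ opens only where $\gamma_i\ge0$ and closes only where $\gamma_i\le0$. At such a point no other gate changes, and no $\gamma_j$ of the same or an earlier layer jumps.*
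2. *If $i$ is hidden, then $\gamma_i$ has a drop, and $g_i$ is open at all its drops.*
3. *If $i$ is main, or if both $j$ and $j'$ are main, then $\operatorname{sign}(A_{ij})g_j\gamma_j$ and $\operatorname{sign}(A_{ij'})g_{j'}\gamma_{j'}$ never jump in opposite directions at the same point.*

*Proof.* The first property holds before the limit, because the zero sets are disjoint.

For the second, $\omega_i\big(\alpha_i-\tau((z_i^\sigma)')\big)\le Q_0-Q_L=O(\varepsilon^2)$. Thus $\tau(g_i\gamma_i)=1\ge\tau(\gamma_i)$, and the gate removes no drop.

For the third, opposite jumps would create a gap of order $\alpha_i\min(\alpha_j,\alpha_{j'})^2$ in the second inequality of (C.1). Then $Q_0-Q_L$ would be at least of order $\alpha_i^2\min(\alpha_j,\alpha_{j'})^2$, which is not $O(\varepsilon^2)$. ∎

A *run* of a step function is a maximal sequence of consecutive cells on which it has a constant nonzero sign. Its *peak* is the largest absolute value on the run.

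Let $F=\lim f'$. Inequality (C.2) becomes an equality in the limit. So $F$ jumps only within $\varepsilon^2$ of the points $t_m$, and in the same direction as $f_\varepsilon'$. Between these neighborhoods, the data force $F=f_\varepsilon'$. In particular:

- $F$ vanishes on the leftmost cell.
- $F$ has $6(n+1)=5\cdot6^{k-1}$ runs.
- The six runs of piece $c$ have peaks $\lambda_c(1,2,2,2,2,1)/10$.

### C.2 Decomposition into blocks

In this subsection, neurons are main unless stated otherwise. A layer is *pure with signal $G$* if all its neurons have $\gamma_i=\pm G$. Layer 1 is pure with signal $1$.

In a pure layer, call a neuron *up* if $\gamma_i=G$ and *down* if $\gamma_i=-G$. Let $m_+$ and $m_-$ be the total masses of the two classes, and let
$$U=\sum_{\text{up}}\mu_ig_i,\qquad D=\sum_{\text{down}}\mu_ig_i.$$
The up neurons are all open at the drops of $G$. By Lemma 8(3), they enter any neuron of the next layer with a common sign. The same holds for the down neurons. The next layer therefore has at most four types of neurons:

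| Type | Signs (up, down) | Slope | Total mass |
|---|---|---|---|
| valley | $(+,+)$ | $(U-D)G$ | $v$ |
| hat | $(-,-)$ | $(D-U)G$ | $h$ |
| ascending | $(+,-)$ | $(U+D)G$ | $a$ |
| descending | $(-,+)$ | $-(U+D)G$ | $d$ |

If one of $m_+$, $m_-$, $v+h$, $a+d$ is zero, the next layer is pure. We then call the first layer a *single block*.

Otherwise we call the two layers a *double block*. Two neurons of its second layer that agree in one of their signs have a common drop, by Lemma 8(3). Both are open there, so they enter each visible neuron of the following layer with the same sign. Every valley or hat agrees in one sign with every ascending or descending neuron. Hence all visible neurons of the following layer have slope $\pm\sum_i\mu_ig_i\gamma_i$, and that layer is pure. Lemma 8 also gives the following rule.

$(*)$ *Where the slope of a neuron in the second layer of a double block drops, that neuron is open, and all neurons of that layer whose slopes rise there are closed.*

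This partitions the hidden layers into blocks. Each block changes the signal from $G$ to $\psi G$, where $\psi$ depends only on its masses and gates. These gates do not change where $G$ jumps. So the runs of $\psi G$ are exactly the runs of $\psi$ within the runs of $G$.

We describe a run with $G>0$. A run with $G<0$ is the same after reflecting the line. On a run with $G>0$, the function $U$ is nondecreasing and $D$ is nonincreasing. Thus $U-D$ is monotone and the zero set of $U+D$ is an interval. A single block therefore turns each run into at most two runs.

**Lemma 9.** *A double block turns each run into at most six runs. If it changes the signal on the leftmost cell from nonzero to zero, it turns each run into at most five.*

*Proof.* Replacing $G$ by $-G$ exchanges $a$ and $d$, so we may assume $a>0$.

A run with $G>0$ begins with a rise of $G$ and ends with a drop. At any rise of $G$, the down gates are open. The up gates are closed there, by Lemma 8(3) applied to a valley or a hat. At a drop the roles are reversed. Each gate of the first layer therefore changes exactly once in the run, at a point that we call its *knot*. All knots come after the rises of $G$ and before its drops.

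The slopes of the second layer jump as follows.

| | rise of $G$ | up knot | down knot | drop of $G$ |
|---|---|---|---|---|
| valley | drop | rise | rise | drop |
| hat | rise | drop | drop | rise |
| ascending | rise | rise | drop | drop |
| descending | drop | drop | rise | rise |

By $(*)$, $\psi=m_+(v+a)>0$ at the drops of $G$. If $v+d>0$, then $\psi=-m_-(v+d)<0$ at its rises. So the signal can become zero on the leftmost cell only if $v=d=0$.

A change of a gate in the second layer never decreases $\psi$. We distinguish three cases.

*Case 1: $U+D$ vanishes somewhere in the run.* Before its zero set, $U=0$ and all slopes of the second layer are $\pm DG$. So $\psi/D$ is nondecreasing there. Likewise $\psi/U$ is nondecreasing after the zero set. There are at most four runs.

In the remaining cases $U+D>0$, so ascending gates can only open and descending gates can only close.

*Case 2: $h=d=0$.* The function $\psi$ is nondecreasing until the first down knot. At that knot the ascending neurons are open and the valleys are closed. A valley can reopen only once $U-D\ge0$, and this inequality then persists. So $\psi>0$ from that knot on, and there are at most two runs.

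*Case 3: $h+d>0$.* By $(*)$, ascending neurons are closed at up knots and open at down knots. Hence all up knots precede all down knots. Descending neurons are open at up knots and closed at down knots. At all knots, hats are open and valleys are closed. Between consecutive knots, a gate with nonzero slope changes at most once.

It follows that $\psi$ moves monotonically between the successive values
$$\begin{aligned}
\psi_1&=-m_-(v+d),&\psi_2&=m_-(h-d),&\psi_3&=h(m_--m_+)-d,\\
\psi_4&=h(m_--m_+)+a,&\psi_5&=m_+(a-h),&\psi_6&=m_+(v+a).
\end{aligned}\tag{C.4}$$
It decreases from $\psi_2$ to $\psi_3$ across the up knots, and from $\psi_4$ to $\psi_5$ across the down knots. It is nondecreasing elsewhere. The only exception is that, when $v=d=0$, the initial value may be anywhere in $[0,\psi_2]$.

There are thus at most six runs, and at most five if $v=d=0$. ∎

In Case 3, each of $\psi_2,\dots,\psi_6$ is taken at a cell where $G$ equals its peak. The same is true of $\psi_1$ if $v+d>0$. When all six runs occur, or all five if $v=d=0$, their peaks are therefore the numbers $|\psi_m|$ times the peak of $G$.

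### C.3 The last block

There are $2k$ hidden layers, so the number of single blocks is even. If there were any, $F$ would have at most $4\cdot6^{k-1}$ runs. Hence there are $k$ double blocks.

One of them makes the signal vanish on the leftmost cell. Since $F$ has $5\cdot6^{k-1}$ runs, this block turns every run into exactly five, and each other block turns every run into exactly six.

The last block is not the one with five runs. For $v=d=0$, formula (C.4) gives $\psi_2-\psi_3=\psi_6-\psi_5$, so the first two of its five peaks have the same sum as the last two. But the first five peaks of $F$ are proportional to $1,2,2,2,2$.

Layers $L-2$ and $L-1$ thus form a double block, and the runs of its signal $G$ correspond to the pieces $c=0,\dots,n$. The values (C.4) alternate in sign, and their absolute values sum to one. Comparing with the peaks of $F$ shows that $G$ has peak $\lambda_c$ on run $c$, and that
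$$(\psi_1,\dots,\psi_6)=(-1,2,-2,2,-2,1)/10 .$$
Since $m_+=\psi_2-\psi_3+\psi_6$, we obtain
$$m_+=m_-=\tfrac12,\qquad a=d=\tfrac15,\qquad h=\tfrac35,\qquad v=0 .$$

Let $J$ be the set of main neurons of layer $L-2$, with probabilities $\mu_j$. Let $I$ be the set of hats of layer $L-1$, with probabilities $\pi_i=\frac53\mu_i$.

We read window $c$ in the coordinate $u$. By $(*)$, the hats are closed at all jumps of $G$. So $|G|=\lambda_c$ from the first opening of a hat to the last closing. We now compare the jumps of $F$ with (3.1) and (3.2), in units of $\lambda_c$.

- The knot of $j\in J$ makes a drop of size $\frac45\mu_j$. So the knots near each of $-3,-1,1,3$ have total mass $\frac14$. Writing the limiting position of the knot as $\pm2+\xi_c(j)$ defines a mean-zero function $\xi_c:J\to\{\pm1\}$. In window $0$ we get $\xi_0=0$.
- The opening and the closing of a hat $i$ each make a rise of size $\frac12\mu_i$. So $z_i$ has a zero within $O(\varepsilon^2)$ of $-5$, and another within $O(\varepsilon^2)$ of $r_c^-$ or $r_c^+$. The hats that close near $r_c^+$ form an event $E_c\subset I$ of probability $p_c$.

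Put $\eta_c=s_c(\mathbf 1_{E_c}-p_c)$ and $\eta_0=0$. The second zero of $z_i$ is then at $5+2\varepsilon\eta_c(i)+O(\varepsilon^2)$.

### C.4 Extracting a configuration

Write the absolute weights of layer $L-1$ as $|A_{ij}|=\omega_i\alpha_j+\varepsilon B_{ij}$. By (C.3), the matrix $B$ is bounded. For $i\in I$ and $j\in J$, define
$$V(i,j)=\lim B_{ij}/\sqrt{\mu_i\mu_j}.$$
The same inequality gives $\mathbb E_{i,j}V^2\le\theta$.

Layer $L-2$ follows a double block. Every visible neuron $j$ in it therefore has slope $\pm G$, even if its mass is zero. It shares a drop with a main neuron, so Lemma 8 gives $A_{ij}<0$ for all $i\in I$. An invisible neuron has $|A_{ij}|\alpha_j=O(\varepsilon^2)$.

Fix a window $c$ and a hat $i$, and put $r=5+2\varepsilon\eta_c(i)$. Let $H=\sum_j\alpha_jz_j^\sigma$, summed over layer $L-2$. Since $z_i(r)-z_i(-5)=O(\varepsilon^2)$, we obtain
$$\omega_i\big(H(r)-H(-5)\big)+\varepsilon\sum_jB_{ij}\big(z_j^\sigma(r)-z_j^\sigma(-5)\big)=O(\varepsilon^2).\tag{C.5}$$

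Between $r_c^-$ and $r_c^+$, apart from a length $O(\varepsilon^2)$, the slope $dH/du$ tends to $\frac12$. Hence
$$H(r)-H(-5)=\varepsilon\eta_c(i)+C_c(\varepsilon)+o(\varepsilon),$$
where $C_c(\varepsilon)$ does not depend on $i$.

Neurons outside $J$ contribute $o(1)$ to the sum in (C.5). For $j\in J$, let $e(j)=1$ if $j$ is up and $e(j)=-1$ if it is down. The position of its knot gives
$$z_j^\sigma(r)-z_j^\sigma(-5)\longrightarrow\sqrt{\mu_j}\,\big(\pm7e(j)-\xi_c(j)\big),$$
with a sign that depends only on $c$.

Divide (C.5) by $\varepsilon\omega_i$ and compare any two hats. In the limit,
$$\eta_c(i)\pm7\,\mathbb E_jV(i,j)e(j)-\mathbb E_jV(i,j)\xi_c(j)$$
does not depend on $i$. Window $0$ shows that the middle term does not depend on $i$ either. Thus $\mathbb E_jV(i,j)\xi_c(j)-\eta_c(i)$ is constant in $i$ for every $c$.

Finally, replace $V$ by $V-\mathbb E_iV$. This does not increase its cost. Since $\eta_c$ has mean zero, the new kernel satisfies $\mathbb E_jV(i,j)\xi_c(j)=\eta_c(i)$.

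We have obtained a configuration of cost at most $\theta$ with $|J|\le\binom n2$. This contradicts Proposition 4 and proves Proposition 6. ∎
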